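\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb R}\newcommand{\C}{\mathbb C}\newcommand{\E}{\mathbb E}\newcommand{\Pbb}{\mathbb P}
\newcommand{\A}{\mathbf A}\newcommand{\K}{\mathbf K}\newcommand{\I}{\mathbf I}\newcommand{\M}{\mathbf M}\newcommand{\Q}{\mathbf Q}
\newcommand{\x}{\mathbf x}\newcommand{\y}{\mathbf y}\newcommand{\z}{\mathbf z}\newcommand{\cb}{\mathbf c}
\newcommand{\vb}{\mathbf v}\newcommand{\ub}{\mathbf u}
\newcommand{\om}{\boldsymbol\omega}\newcommand{\ze}{\boldsymbol\zeta}\newcommand{\bxi}{\boldsymbol\xi}
\newcommand{\Nc}{\mathcal N}\newcommand{\Fc}{\mathcal F}\newcommand{\Gc}{\mathcal G}

\title{The Width Threshold of Differentially Private\\ Random Feature Interpolation}
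\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Liao, Needell, Schaeffer and Xue privatize the min-norm random Fourier feature interpolator by adding Gaussian noise to its coefficients. Their guarantees need only about $m\log m$ features for $m$ samples, but they assume that the kernel matrix is close to the identity. We determine how many features are needed without this assumption. For Gaussian data in $\R^d$ and normalized feature variance $t$, let
\[
\Lambda=\log m+\frac{d\,(m^{1/d}-1)^2}{m^{1/d}+t}.
\]
With $e^{C\Lambda}$ features, the sensitivity is bounded and the interpolator has error $O(\sqrt{\log m/m})$ on the unit ball of the kernel space. With between $m$ and $e^{c\Lambda}$ features, some target in that ball has sensitivity at least $\exp(c\,d\,m^{1/d})$ on typical noiseless data and, if $t\ge4$, error at least $e^{c\Lambda}$. The constants are absolute, so the dimension and the variance may depend on $m$ in any way. In particular, at polynomial width and at the variance used in the original analysis, its condition $d\gtrsim\log m$ cannot be relaxed. For privacy on all realizable datasets, rather than typical ones, the threshold is $e^{\Theta(m)}$ in every dimension.
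\end{abstract}

\section{Introduction}
A model trained on personal records can reveal them, and differential privacy (DP) \cite{DR} limits what it can reveal about any one record. A simple way to obtain DP is output perturbation: one trains a model and adds noise in proportion to its sensitivity, the change caused by one record. Random features \cite{RR} make this approach available for kernel methods, since they express the model in a basis that does not depend on the data.

Sensitivity is usually controlled by regularization. Liao, Needell, Schaeffer and Xue \cite{LNSX} control it by over-parametrization instead. They interpolate $m$ noiseless samples with $N$ Gaussian Fourier features and select the coefficients of minimum norm. If the coordinates of the data have variance $\gamma^2/d$ and those of the features have variance $\sigma^2$, their sensitivity and generalization bounds hold when
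\begin{equation}\label{old}
d\ge C_1\log(m/\delta),\qquad \gamma^2\sigma^2\ge4\log(2m/\eta),\qquad N\ge C_2\eta^{-2}m\log(2m/\delta).
\end{equation}
The first two conditions make the kernel matrix nearly the identity, so that one label says almost nothing about another. It is natural to try to remove them. At infinite width they are indeed unnecessary, because the kernel interpolant never has a larger norm than the target.

In this paper we find the price of removing them at finite width. The interpolation constraints can force the model to use frequencies far out in the tail of the feature distribution. If the width is too small for these frequencies to be sampled, the interpolator becomes exponentially unstable.

\subsection{Contributions}
Put
\begin{equation}\label{Lambda}
t=\frac{\gamma^2\sigma^2}{d},\qquad r=m^{1/d},\qquad \Lambda=\log m+\frac{d(r-1)^2}{r+t}.
\end{equation}
Our results are the following. The first three concern Gaussian data.
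\begin{enumerate}
\item For $m\le N\le e^{c\Lambda}$, we construct a target of norm one whose sensitivity is exponentially large on typical data (Theorem \ref{sens}). Output perturbation must then add exponentially large noise at every test point. For $t\ge4$ the non-private interpolator can also have exponentially large error (Theorem \ref{err}).
\item For $N\ge e^{C\Lambda}$, we recover the sensitivity bound of \cite{LNSX} on the unit ball of the kernel space, and improve its non-private rate from $m^{-1/4}$ to $\sqrt{\log m/m}$ (Theorem \ref{upper}). No condition on $d$ or $t$ is needed.
\item Consequently, polynomially many features give bounded sensitivity exactly when
\[
d\gtrsim\log m\qquad\text{or}\qquad \gamma^2\sigma^2\gtrsim d^2m^{2/d}/\log m .
\]
\item The guarantee in \cite{LNSX} holds with high probability over the data. We show that the same mechanism is private on all realizable datasets with $e^{Cm}$ features, and is not with $e^{cm}$ features (Theorem \ref{worst}).
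\end{enumerate}

\subsection{Related work}
{\bf DP random feature models.} Private models based on regularized risk minimization are studied in \cite{CMS,LPA}. Bombari and Mondelli \cite{BM} analyze private gradient descent for over-parametrized random features in high dimension. Our lower bounds concern the exact interpolator and do not apply to those algorithms.

\medskip\noindent{\bf Width of random feature interpolators.} The conditions \eqref{old} come from \cite{CSW}; see also \cite{CS}. In high-dimensional regimes, moderate over-parametrization is known to reproduce kernel regression \cite{MMM,HLM,WZ}, and hypercontractivity is used for this purpose in \cite{MMM}. For general data, E, Ma and Wu \cite{EMW} obtain a norm bound and the rate $m^{-1/4}$ when $N\gtrsim m^2\log m/\lambda_{\min}(\K)^2$, where $\K$ is the kernel matrix. This sufficient width tends to infinity as $t\to0$, whereas ours stays bounded. Avron et al.\ \cite{Avron} give a lower bound, on a constructed dataset, for spectral approximation of the ridge-regularized kernel matrix. It does not bound the error or sensitivity of the interpolator. We are not aware of published bounds on the width that match across dimensions and variances.

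\medskip\noindent{\bf Approximation theory.} Theorem \ref{err} resembles the Runge phenomenon, which has been studied for radial basis functions \cite{FZ} and over-parametrized polynomials \cite{WW}. Exponential dependence on the degree is familiar from Hermite least squares with Gaussian samples \cite{HD}. Univariate exponential sums under a Gaussian weight are studied in \cite{EMM}. We use power functions and norming sets as in scattered data approximation \cite{Wendland}, and the proof of Lemma \ref{separate} adapts Talagrand's induction method \cite{Talagrand}.

\subsection{Paper Organization}
Section \ref{prelim} fixes the setting. Section \ref{main} states the results and derives their consequences for privacy, and Section \ref{disc} discusses their limits. The longer proofs are in the Appendix.

\section{Preliminaries}\label{prelim}
\subsection{Notation}
The letters $c,C$ denote positive absolute constants whose values may change. We write $\|\cdot\|$ for the Euclidean or operator norm, and $\varphi_s$ for the density of $\Nc(0,s\I_d)$. Throughout, $m\ge2$, $d\ge1$, $t>0$, and $r,\Lambda$ are as in \eqref{Lambda}.

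\subsection{Random Feature Model}
We rescale the data to unit variance, which leaves $t$ as the only scale parameter.
\begin{assumption}\label{ass}
The samples $\x_1,\dots,\x_m\sim\mu=\Nc(0,\I_d)$ and the features $\om_1,\dots,\om_N\sim\rho=\Nc(0,t\I_d)$ are independent, and $N\ge m$.
\end{assumption}
Let $k_s(\x,\x')=e^{-s\|\x-\x'\|^2/2}$. The reproducing kernel Hilbert space $\Fc(\rho)$ of $k_t$ consists of the functions $f(\x)=\E_\rho[\alpha(\om)e^{i\langle\om,\x\rangle}]$, with $\|f\|_\rho^2=\E_\rho|\alpha|^2$. The dataset is $D=\{(\x_j,y_j)\}_{j\le m}$ with $y_j=f(\x_j)$. The matrix $\A_{jk}=e^{i\langle\om_k,\x_j\rangle}$ has full row rank almost surely, since distinct exponentials are linearly independent analytic functions. The min-norm interpolator is
\[
\cb^\sharp(D)=\A^*(\A\A^*)^{-1}\y,\qquad f^\sharp(\x)=\sum_{k=1}^Nc^\sharp_ke^{i\langle\om_k,\x\rangle}.
\]
Let $\K_s$ be the Gram matrix of $k_s$ on the samples, $\K=\K_t$, and $\widehat\K=\A\A^*/N$. With $g_\vb(\om)=\sum_j\bar v_je^{i\langle\om,\x_j\rangle}$,
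\begin{equation}\label{forms}
\vb^*\K_s\vb=\int|g_\vb|^2\varphi_s,\qquad \vb^*\widehat\K\vb=\frac1N\sum_k|g_\vb(\om_k)|^2 .
\end{equation}

We need two standard tools. The \emph{power function} $P_s(\x;S)$ is the largest value at $\x$ of a real function that vanishes on $S$ and has norm one in the space of $k_s$. It equals the conditional standard deviation at $\x$ of the Gaussian process with covariance $k_s$, given its values on $S$. Moreover,
\begin{equation}\label{power}
P_s(\x_j;\{\x_l\}_{l\ne j})^2=\min\{\vb^*\K_s\vb:v_j=1\}.
\end{equation}
The \emph{Fock norm} of an entire function $F(\ze)=\sum_\alpha a_\alpha\ze^\alpha$ is given by
\[
\|F\|_{(s)}^2=\sum_\alpha|a_\alpha|^2\alpha!\,s^{-|\alpha|}=\E|F(\mathbf Z)|^2,
\]
where $\mathbf Z$ has independent complex Gaussian entries of variance $1/s$. For every $\x_0\in\R^d$, the map $F\mapsto F(\cdot-\x_0)k_s(\cdot,\x_0)$ is an isometry onto the space of $k_s$.

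\subsection{Differential Privacy}
A mechanism $\mathcal M$ is $(\epsilon,\delta)$-DP on a class of datasets if
\begin{equation}\label{dp}
\Pbb(\mathcal M(D)\in E)\le e^\epsilon\,\Pbb(\mathcal M(D')\in E)+\delta
\end{equation}
for all events $E$ and all $D,D'$ in the class that differ by deleting, adding or replacing one record.

Output perturbation releases the features and $\hat\cb=\cb^\sharp(D)+\z$, where the real and imaginary parts of $\z$ are independent $\Nc(0,\nu^2\I_N/N)$ vectors. The resulting model $\hat f$ satisfies
\begin{equation}\label{noise}
\E_\z|\hat f(\x)-f(\x)|^2=|f^\sharp(\x)-f(\x)|^2+2\nu^2\qquad\text{for every }\x.
\end{equation}
In \cite{LNSX} the noise is real. We perturb both parts because $\cb^\sharp$ is complex; by post-processing, our lower bounds on $\nu$ cover real noise too. Define the normalized sensitivity
\[
\Delta(D,D')=\sqrt N\,\|\cb^\sharp(D)-\cb^\sharp(D')\| .
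\]
Given the features, $\Delta$ determines the required noise as follows.
\begin{itemize}
\item[(G1)] If $\Delta\le2\sqrt2$ and $\epsilon,\delta\in(0,1)$, then \eqref{dp} holds for $\nu=\nu_0:=4\sqrt{\log(1.25/\delta)}/\epsilon$ \cite[Theorem 3.22]{DR}. This is the calibration of \cite{LNSX} with $\eta=1/4$.
\item[(G2)] If $\Delta\ge2\nu$, some half-space $E$ has $\Pbb(\mathcal M(D)\in E)-e\,\Pbb(\mathcal M(D')\in E)\ge\Phi(1)-e\Phi(-1)>0.4$, where $\Phi$ is the standard normal distribution function.
\end{itemize}
As in \cite{LNSX}, a \emph{random neighbor} $D'$ is obtained by deleting the last record, or by replacing it with $(\x_m',f(\x_m'))$ for a fresh $\x_m'\sim\mu$. Following \cite{HRW}, we call the mechanism $(\epsilon,\delta,\beta)$-\emph{randomly private} if, for every $f$ with $\|f\|_\rho\le1$, \eqref{dp} holds in both directions with probability at least $1-\beta$ over the features, $D$ and $D'$.

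\section{Main Results}\label{main}
\subsection{Privacy on Typical Data}
We first show that the interpolator is unstable below the threshold.
\begin{theorem}[{\bf Sensitivity Lower Bound}]\label{sens}
There are absolute constants $c_0,c>0$ with the following property. Suppose that Assumption \ref{ass} holds and $N\le e^{c_0\Lambda}$. Let $D'$ be the deletion neighbor or, if $t\ge1/m$, either random neighbor. Then there is a real function $f$ with $\|f\|_\rho=1$, chosen before the data and the features, such that
\[
\Delta(D,D')\ge\exp(c\,d\,m^{1/d})
\]
with probability at least $0.9$.
\end{theorem}
The reason is that the last row of $\A$ is almost a linear combination of the other rows, while the last label is much less predictable from the other labels. The next theorem shows that the range of $N$ is optimal up to the constant in the exponent.

\begin{theorem}[{\bf Matching Upper Bound}]\label{upper}
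Suppose that Assumption \ref{ass} holds and $N\ge e^{C\Lambda}$. With probability at least $1-m^{-10}$, we have $\frac12\K\preceq\widehat\K\preceq\frac32\K$ and, for all $f\in\Fc(\rho)$ and both random neighbors,
\[
\Delta(D,D')\le2\sqrt2\,\|f\|_\rho,\qquad \|f-f^\sharp\|_{L^2(\mu)}\le C\sqrt{\frac{\log m}{m}}\,\|f\|_\rho .
\]
\end{theorem}
The sensitivity bound in \cite{LNSX} is normalized by $\|\y\|$ instead of $\|f\|_\rho$. When $\K$ is close to the identity, every $\y$ has an interpolant of norm about $\|\y\|$, so the two normalizations agree. Combining the theorems with (G1), (G2) and \eqref{noise} gives the following dichotomy.

\begin{corollary}\label{dichotomy}
If $N\ge e^{C\Lambda}$, output perturbation with $\nu=\nu_0$ is $(\epsilon,\delta,m^{-10})$-randomly private. Under the hypotheses of Theorem \ref{sens}, it is $(1,\frac14,\frac12)$-randomly private only if $\nu\ge\frac12\exp(c\,d\,m^{1/d})$. Its mean squared error is then at least $\frac12\exp(2c\,d\,m^{1/d})$ at every test point and for every target.
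\end{corollary}

\subsection{Generalization Error}
Below the threshold, accuracy can be lost even before any noise is added.
\begin{theorem}[{\bf Generalization Error Lower Bound}]\label{err}
Suppose that Assumption \ref{ass} holds, $t\ge4$ and $N\le e^{c_0\Lambda}$. Then there is a real function $f$ with $\|f\|_\rho=1$, chosen before the data and the features, such that
\[
\|f-f^\sharp\|_{L^2(\mu)}\ge e^{c\Lambda}
\]
with probability at least $0.9$.
\end{theorem}
\begin{proof}[Sketch of proof]
The sampled frequencies are bounded, so Gaussian smoothing damps each of them by a bounded factor. Testing $f^\sharp$ against Gaussians centered at the samples then bounds the determinant of the map $\y\mapsto f^\sharp$ from below. The factor $\det(\A\A^*)$ cancels, so no estimate on the conditioning of $\A$ is needed. What remains is a ratio of two Gaussian kernel determinants, which Mehler's formula shows to be large. The full proof is in the Appendix.
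\end{proof}

These theorems show which conditions in \eqref{old} can be relaxed. Fix $\eta$ and $B>1$, let $m$ be large, and take $\gamma^2\sigma^2=4\log(2m/\eta)$ and $m\le N\le m^B$. If $d\le c_B\log m$ for a small enough $c_B$, then $4\le t\le r$, and $\Lambda/\log m\ge r/(4\log r)$ is as large as we wish. Theorems \ref{sens} and \ref{err} then give sensitivity and error greater than $m^{B}$. This remains true after dividing $f$ by $\sqrt m$ to make $\|\y\|\le1$. Hence the dimension condition is necessary up to its constant. Conversely, if $d\ge c\log m$, then $\Lambda=O(\log m)$ for every $t$, and the variance condition can be dropped at polynomial width.

\subsection{Privacy on All Realizable Data}
Let $\mathcal D_m$ be the class of all datasets of at most $m$ points in $\R^d$ that are labeled by some $f$ with $\|f\|_\rho\le1$. The features now count as randomness of the mechanism.
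\begin{theorem}[{\bf Worst-Case Threshold}]\label{worst}
Let $d\ge1$, $t>0$ and $\epsilon,\delta\in(0,1)$. If $N\ge e^{Cm}/\delta$, output perturbation with $\nu=\nu_0$ is $(\epsilon,2\delta)$-DP on $\mathcal D_m$. If $m\le N\le e^{cm}$, it is $(1,\frac14)$-DP on $\mathcal D_m$ only if $\nu\ge\frac12e^{cm}$.
\end{theorem}
\begin{proof}
For the lower bound, apply Theorem \ref{sens} in dimension one with unit feature variance, where $\Lambda\ge m/2$. By Fubini's theorem, some fixed neighbors satisfy $\Delta\ge e^{cm}$ with probability at least $0.9$ over the features. Move each point $x$ to $x\mathbf e_1/\sqrt t\in\R^d$ and replace $\alpha(\omega)$ by $\alpha(\langle\om,\mathbf e_1\rangle/\sqrt t)$. This preserves the labels, the norm and the law of $\A$. If $\nu<\frac12e^{cm}$, then (G2) contradicts \eqref{dp}, since $0.9\cdot0.4>\frac14$.

For the upper bound, discard repeated points, rescale to $t=1$, and restrict to the span of the points, so that $d\le m$. Tur\'an's first main theorem \cite{Turan} states that, for $|w_j|=1$ and an integer $M\ge0$,
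\[
\max_{M<l\le M+m}\Big|\sum_{j=1}^mb_jw_j^l\Big|\ge\Big(\frac m{2e(M+m)}\Big)^m\Big|\sum_{j=1}^mb_j\Big| .
\]
Take $M=3m$ and $w_j=e^{i\langle\bxi-\om,\x_j\rangle/(4m)}$. For every $g=g_\vb$ and all $\om,\bxi\in\R^d$, we get
\[
|g(\om)|^2\le(8e)^{2m}\sum_{3m<l\le4m}|g((1-s_l)\om+s_l\bxi)|^2,\qquad s_l=l/(4m).
\]
Average over $\bxi\sim\Nc(0,\I_d/2)$. Put $\ub=(1-s_l)\om$. Since $\|\om'\|^2/2\le\|\om'-\ub\|^2+\|\ub\|^2$ for all $\om'$, the law of $\ub+s_l\bxi$ has density at most $2^de^{\|\om\|^2/16}$ with respect to $\rho$. Therefore $|g(\om)|^2\le e^{Cm}e^{\|\om\|^2/16}\|g\|_{L^2(\rho)}^2$, and so $\|g\|_{L^4(\rho)}\le e^{Cm}\|g\|_{L^2(\rho)}$. Apply Lemma \ref{moments} of the Appendix to both datasets with $\theta=1/2$. It gives $\Delta\le2\sqrt2$ with probability at least $1-\delta$ over the features, and (G1) finishes the proof.
\end{proof}

\section{Discussion}\label{disc}
Over-parametrization can replace regularization in output perturbation, but only at width $e^{\Theta(\Lambda)}$ on Gaussian data and $e^{\Theta(m)}$ on arbitrary realizable data. These are limits of the min-norm interpolator with isotropic Gaussian noise. Clipping the coefficients, for instance, gives privacy at any width, but gives up interpolation.

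Several questions remain. We have not identified the constants in the exponents, and those in our proofs are far from practical values. Theorem \ref{err} assumes $t\ge4$, and we do not know the smallest variance at which the non-private error diverges. That theorem concerns the $L^2(\mu)$ error, which rare test points may dominate, whereas Corollary \ref{dichotomy} applies at every point. Finally, the noise level $\nu_0$ does not tend to zero, and it would be interesting to find the smallest noise that gives random privacy above the threshold.

\section*{Appendix}
\subsection*{Upper bound}
We first reduce Theorem \ref{upper} to a moment inequality. Let $f_K$ be the min-norm interpolant of the data in $\Fc(\rho)$.

\begin{lemma}\label{moments}
Fix distinct points for which $\|g_\vb\|_{L^4(\rho)}\le H\|g_\vb\|_{L^2(\rho)}$ for all $\vb$, and let $0<\theta\le1/2$. With probability at least $1-2m^2H^4/(N\theta^2)$ over the features, $(1-\theta)\K\preceq\widehat\K\preceq(1+\theta)\K$ and, for all $f\in\Fc(\rho)$,
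\[
N\|\cb^\sharp\|^2\le2\|f\|_\rho^2,\qquad\|f^\sharp-f_K\|_{L^2(\mu)}\le4\theta\|f\|_\rho .
\]
\end{lemma}
\begin{proof}
Let $\mathbf a(\om)=\K^{-1/2}(e^{i\langle\om,\x_j\rangle})_j$. Then $\E\mathbf a\mathbf a^*=\I_m$, and each coordinate of $\mathbf a$ has the form $g_\vb$, so $\E\|\mathbf a\|^4\le m^2H^4$. Put
\[
\M=\frac1N\sum_k\mathbf a(\om_k)\mathbf a(\om_k)^*=\K^{-1/2}\widehat\K\K^{-1/2},\qquad
\hat{\mathbf b}(\x)=\frac1N\sum_ke^{-i\langle\om_k,\x\rangle}\mathbf a(\om_k),\qquad \mathbf b=\E\hat{\mathbf b}.
\]
We have $\E\|\M-\I_m\|_F^2\le m^2H^4/N$ and $\E\|\hat{\mathbf b}(\x)-\mathbf b(\x)\|^2\le m/N$. By Markov's inequality, $\|\M-\I_m\|$ and $\|\hat{\mathbf b}-\mathbf b\|_{L^2(\mu)}$ are both at most $\theta$ with the stated probability. The vector $\tilde\y=\K^{-1/2}\y$ has norm $\|f_K\|_\rho\le\|f\|_\rho$, and $\|\mathbf b(\x)\|\le1$ by Bessel's inequality. The claims follow from $N\|\cb^\sharp\|^2=\tilde\y^*\M^{-1}\tilde\y$, $f^\sharp=\hat{\mathbf b}^*\M^{-1}\tilde\y$ and $f_K=\mathbf b^*\tilde\y$.
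\end{proof}

To bound $H$, we construct polynomials that separate one sample from the others. The next lemma allows a few exceptional points, and in return gives an exponential moment.

\begin{lemma}\label{separate}
Let $\Pi$ be a Poisson process on $\R^{d'}$ whose intensity is at most $\lambda$ times the product of $d'$ centered Cauchy laws of scale $\ell$. Let $W\ge1$, and let $\ub\in\R^{d'}$ have equal coordinates. Then there is a polynomial $p$, depending on $\Pi$, with $p(0)=1$ and
\[
|p(\ze)|\le\sqrt2\,\Big(1+\frac{\|\ze\|}{\sqrt{\|\ub\|^2+d'\ell^2}}\Big)^{d'(4W\lambda)^{1/d'}}\qquad(\ze\in\C^{d'}),
\]
such that $p(\x'-\ub)=0$ for all but $J$ points $\x'\in\Pi$, where $\E W^J\le2$.
\end{lemma}
\begin{proof}
By adding points, we may assume that the intensity equals its upper bound. The map $w(\x')_k=(x'_k-i\ell)/(x'_k+i\ell)$ sends the Cauchy law to the uniform law on the torus. Let $h=\lceil(4W\lambda)^{1/d'}\rceil$ and $w_0=w(\ub)$, and consider the unit vectors $\psi(w)=h^{-d'/2}(w^\alpha)_{\alpha\in\{0,\dots,h-1\}^{d'}}$. For a finite subset $Y$ of the torus, let $\Q_Y$ be the orthogonal projection onto the span of $\psi(Y)$. Call $Y$ \emph{good} if $\|\Q_Y\psi(w_0)\|^2\le1/2$. Subsets of good sets are good.

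Given a good $Y$, put $\vb=(\I-\Q_Y)\psi(w_0)$ and $T(w)=\vb^*\psi(w)/\|\vb\|^2$. Then $T(w_0)=1$, $T$ vanishes on $Y$, and its coefficients have $\ell_1$-norm at most $1/\|\vb\|\le\sqrt2$. The function
\[
p(\ze)=T(w(\ub+\ze))\prod_k\Big(\frac{u_k+\zeta_k+i\ell}{u_k+i\ell}\Big)^{h-1}
\]
is a polynomial of modulus at most $\sqrt2\prod_k(1+|\zeta_k|/|u_k+i\ell|)^{h-1}$. The arithmetic--geometric mean inequality gives the stated bound. It remains to make $w(\Pi)$ good by deleting few points.

Fix an integer $M>W\lambda$. Let $X_j$ be the set produced by $j$ independent trials, each giving a uniform point with probability $\lambda/M$ and nothing otherwise. Define $Y_j$ in the same way with probability $W\lambda/M$. By translation invariance and $\int\psi\psi^*=h^{-d'}\I$,
\[
\E\|\Q_{Y_M}\psi(w_0)\|^2=h^{-d'}\,\E\operatorname{rank}\Q_{Y_M}\le h^{-d'}W\lambda\le1/4 .
\]
Hence $Y_M$ is good with probability at least $1/2$.

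For a nonempty family $\Gc$ closed under taking subsets, let $J(X,\Gc)$ be the least number of deletions that put $X$ in $\Gc$. We claim that, for every such family,
\begin{equation}\label{induction}
\E W^{J(X_j,\Gc)}\cdot\Pbb(Y_j\in\Gc)\le1 .
\end{equation}
This is clear for $j=0$. For the inductive step, put
\[
\Gc_w=\{Y:Y\cup\{w\}\in\Gc\},\qquad a(w)=\frac{\Pbb(Y_j\in\Gc_w)}{\Pbb(Y_j\in\Gc)}\in[0,1],\qquad \tau=\frac{W\lambda}M\int(1-a).
\]
Then $\Pbb(Y_{j+1}\in\Gc)=(1-\tau)\Pbb(Y_j\in\Gc)$. A new point $w$ can be kept or deleted, so the induction hypothesis for $\Gc_w$ and $\Gc$ gives
\[
\E W^{J(X_j\cup\{w\},\Gc)}\le\frac{\min\{1/a(w),W\}}{\Pbb(Y_j\in\Gc)}\le\frac{1+W(1-a(w))}{\Pbb(Y_j\in\Gc)} .
\]
Thus $\E W^{J(X_{j+1},\Gc)}\le(1+\tau)/\Pbb(Y_j\in\Gc)$, which proves \eqref{induction}. Apply it to the good sets with $j=M$. As $M\to\infty$, $X_M$ converges to $w(\Pi)$ in total variation, and Fatou's lemma gives $\E W^J\le2$.
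\end{proof}

\begin{lemma}\label{powerlower}
Let $\x$ and the at most $m$ points of $S$ be independent samples from $\mu$, and put $\Lambda_0=d(r-1)$. There is a deterministic integer $q$, with $1\le q\le C\Lambda_0$, such that each of the following holds with probability at least $1-m^{-20}$.
\begin{enumerate}
\item[(a)] $P_t(\x;S)\ge e^{-C\Lambda_0}\min\{1,t\|\x\|^2/q\}^{q/2}$.
\item[(b)] If $d\le\log m$ and $t\ge r$, then $P_t(\x;S)\ge e^{-C\Lambda}$.
\end{enumerate}
\end{lemma}
\begin{proof}
We construct a polynomial $F$ with $F(0)=1$ that vanishes on $S-\x$. Then $P_t(\x;S)\ge1/\|F\|_{(t)}$. Couple $S$ with a Poisson process $\Pi$ of intensity $40m\mu$, independent of $\x$, so that $S\subset\Pi$ except with probability $m^{-24}$. We apply Lemma \ref{separate} conditionally on $\x$, and handle each exceptional point $\x'\in S$ by multiplying with the linear factor
\begin{equation}\label{linear}
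1-(\x'-\x)^\top\ze/\|\x'-\x\|^2 .
\end{equation}

(a) Let $d'=\min\{d,\lceil\log m\rceil\}$. We will use $\Lambda_0\ge\log m+\log^2m/(2d)$ and $d'm^{1/d'}\le6\Lambda_0$. Rotate so that $\x=(\ub,0)$, where $\ub\in\R^{d'}$ has equal coordinates. The standard normal density is at most twice the standard Cauchy density. Hence Lemma \ref{separate} applies to the projection of $\Pi$ onto $\R^{d'}$, with $\ell=1$, $\lambda=40\cdot2^{d'}m$ and $W=e$. Its exponent is at most $C\Lambda_0$, and $J\le24\log m$ except with probability $2m^{-24}$. Bounding the density of $\x'$ by its maximum gives
\[
\Pbb(\|\x'-\x\|\le\theta\|\x\|)\le\frac{\theta^d\,\Gamma(d)}{\Gamma(d/2)\Gamma(d/2+1)}\le(2\theta)^d .
\]
So, except with probability $m^{-24}$, all $\x'\in S$ satisfy $\|\x'-\x\|\ge\frac12m^{-25/d}\|\x\|$. Since $(2m^{25/d})^{24\log m}\le e^{C\Lambda_0}$, the product $F$ of $p$ and the factors \eqref{linear} obeys
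\[
|F(\ze)|\le e^{C\Lambda_0}(1+\|\Q\ze\|/\|\x\|)^q .
\]
Here $q=\lceil C\Lambda_0\rceil$, and $\Q$ is an orthogonal projection of rank at most $d'+J\le q$. Now $\E\|\Q\mathbf Z\|^{2q}\le(2q/t)^q$, and Minkowski's inequality gives (a).

(b) In this range $d\le\Lambda\le2dr$ and $dr^2/t\le6\Lambda$. Put $\ell_j=2^{-j}\Lambda/(dr)$, and let $B_j$ be the ball of radius $\sqrt d\,\ell_j$ around $\x$. Since $\mu(B_j)\le(\sqrt e\,\ell_j)^d$, there is $j_0\le C\log m$ such that $S$ misses $B_{j_0}$ except with probability $m^{-24}$.

Apply Lemma \ref{separate} to $\Pi\setminus B_0$ as in (a), where now $d'=d$. This gives a polynomial bounded by $\sqrt2\exp(C\sqrt d\,r\|\ze\|)$ and a count $J_*$ with $\E e^{J_*}\le2$.

Next consider a shell $B_j\setminus B_{j+1}$ with $0\le j<j_0$. On it, the product Cauchy density of scale $\ell_j$ centered at $\x$ is at least $(2\pi\ell_j)^{-d}$. After translating by $\x$, apply Lemma \ref{separate} with $\ub=0$, $\lambda=40m(2\pi\ell_j)^d$ and $W_j=2^{1+j/2}$. This gives a count $J_j$ and a polynomial bounded by
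\[
\sqrt2\,\big(2^j(1+\tau)\big)^{C\Lambda2^{-j/2}},\qquad \tau=\frac{\|\ze\|}{\sqrt d\,\ell_0}=\frac{\sqrt d\,r\|\ze\|}{\Lambda}.
\]
The counts are independent because the regions are disjoint. Thus $\E[e^{J_*}\prod_jW_j^{J_j}]\le2^{j_0+1}$, and
\[
J_*+\sum_j(j+1)J_j\le C\log m
\]
except with probability $m^{-24}$. The factor \eqref{linear} has modulus at most $1+\tau$ for a point outside $B_0$, and at most $2^{j+1}(1+\tau)$ for a point in shell $j$. The product of all these polynomials therefore satisfies
\[
|F(\ze)|\le\exp(C\Lambda+C\sqrt d\,r\|\ze\|)\le\exp(C\Lambda+Cdr^2/t+t\|\ze\|^2/4).
\]
Since $\E e^{t\|\mathbf Z\|^2/2}=2^d$, we obtain $\|F\|_{(t)}\le e^{C\Lambda}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{upper}]
With probability at least $1-m^{-19}$, the part of Lemma \ref{powerlower} used below holds for every sample against the others. Let $\|g_\vb\|_{L^2(\rho)}=1$. By \eqref{power}, $|v_j|\le1/P_t(\x_j;\{\x_l\}_{l\ne j})$. We show that $\|g_\vb\|_{L^4(\rho)}\le e^{C\Lambda}$.

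If $d\le\log m$ and $t\ge r$, part (b) gives $\sup|g_\vb|\le me^{C\Lambda}$. Otherwise $\Lambda_0\le4\Lambda$, and we use part (a). A term of $g_\vb$ with $t\|\x_j\|^2\ge q$ is bounded by $e^{C\Lambda}$. In every other term, expand the exponential to degree $q-1$. The remainder is at most $|\langle\om,\x_j\rangle|^q/q!$, so its contribution has $L^4(\rho)$ norm at most
\[
|v_j|\,\frac{(4qt\|\x_j\|^2)^{q/2}}{q!}\le|v_j|\,(2e)^q\Big(\frac{t\|\x_j\|^2}q\Big)^{q/2}\le e^{C\Lambda}.
\]
Thus $g_\vb=p+h$, where $\deg p<q$ and $\|h\|_{L^4(\rho)}\le e^{C\Lambda}$. Gaussian hypercontractivity \cite[Chapter 5]{Janson} gives
\[
\|p\|_{L^4(\rho)}\le3^{q/2}\|p\|_{L^2(\rho)}\le3^{q/2}(1+\|h\|_{L^4(\rho)})\le e^{C\Lambda}.
\]

Now apply Lemma \ref{moments} with $H=e^{C\Lambda}$ and $\theta=1/m$, to $D$ and to its replacement neighbor. Deleting a record cannot increase $\|\cb^\sharp\|$. This proves the bounds on $\widehat\K$ and $\Delta$, and gives $\|f^\sharp-f_K\|_{L^2(\mu)}\le4\|f\|_\rho/m$.

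Finally, we use \cite[Lemma 6]{RCR} for a kernel with unit diagonal. If $0<\lambda\le1$ and $m\ge\max\{67,5/\lambda\}\log(4/(\lambda\beta))$, then with probability at least $1-\beta$, every $u\in\Fc(\rho)$ that vanishes on the samples has $\|u\|_{L^2(\mu)}^2\le3\lambda\|u\|_\rho^2$. For $\lambda>1$ this is trivial. Take $\beta=m^{-19}$, $\lambda=C\log m/m$ and $u=f-f_K$, which has $\|u\|_\rho\le\|f\|_\rho$.
\end{proof}

\subsection*{Lower bounds}
Assume from now on that $m\le N\le e^{c_0\Lambda}$. The constant $c_0$ is chosen last, and the constants $C$ below do not depend on it. The inequality $\log m\le c_0\Lambda$ implies $(r-1)/\log r\ge1/c_0-1$. Hence we may take $r$ larger than any given constant, and
\begin{equation}\label{regime}
d\le\log m\le c_0\Lambda,\qquad \Lambda\le\frac{2dr^2}{r+t},\qquad t\le r^2 .
\end{equation}
Call an event \emph{likely} if it fails with probability at most $10^{-3}$. Each proof uses fewer than twenty such events. Since $\Pbb(\chi_d^2\ge y)\le2^{d/2}e^{-y/4}$, it is likely that
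\begin{equation}\label{band}
\max_k\|\om_k\|^2\le L^2:=t\big(2d+4\log(10^3N)\big)\le Cc_0t\Lambda .
\end{equation}
We will twice use the following Gaussian integral, valid for $0<b\le1$ and $s=1/(b(2-b))$:
\begin{equation}\label{gram}
\int\frac{\varphi_b(\ub-\x)\varphi_b(\ub-\x')}{\varphi_1(\ub)}\,d\ub=s^{d/2}\,k_s(\x,\x')\exp\Big(\frac{\|\x\|^2+\|\x'\|^2}{2(2-b)}\Big).
\end{equation}

\begin{lemma}\label{target}
Let $a=\min\{1,t/2\}$. There is a real centered Gaussian element $f_0$ of $\Fc(\rho)$ with covariance $e^{-a(\|\x\|^2+\|\x'\|^2)/2}k_{t/2}(\x,\x')$ and $\E\|f_0\|_\rho^2\le m^2$.
\end{lemma}
\begin{proof}
Let $\bxi\sim\Nc(0,t\I_d/2)$ and let $\theta$ be a uniform phase. The random function $\sqrt2e^{-a\|\x\|^2/2}\cos(\langle\bxi,\x\rangle+\theta)$ has the stated covariance. By \eqref{gram} with $b=a/t\le1/2$, its expected squared norm is
\[
\E\int\frac{\varphi_a(\om-\bxi)^2}{\varphi_t(\om)}\,d\om\le\Big(\frac2{3b}\Big)^{d/2}\E e^{2\|\bxi\|^2/(3t)}=\Big(\frac{2t}a\Big)^{d/2}\le(2r^2)^{d/2}\le m^2 .
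\]
Take the Gaussian element with the same trace-class covariance operator.
\end{proof}
Draw $f_0$ independently of everything else. It is likely that $\|f_0\|_\rho\le32m\le e^{Cc_0\Lambda}$. So it suffices to prove the lower bounds for the random target $f_0$. Normalizing it and applying Fubini's theorem then gives a fixed target.

\begin{lemma}\label{det}
For any distinct points with $\sum_j\|\x_j\|^2\le2md$, and $r\ge30$,
\[
\frac1m\log\frac{\det\K_{t/2}}{\det\K_{t/4}}\ge\frac{dr^2}{24(r+t)}-d .
\]
\end{lemma}
\begin{proof}
Let $v=6/r$, let $H_\alpha$ be the orthonormal Hermite polynomials for $\mu$, and put
\[
(\M_\theta)_{jl}=\sum_\alpha\theta^{|\alpha|}H_\alpha(\x_j/\sqrt v)H_\alpha(\x_l/\sqrt v),\qquad 0<\theta<1.
\]
If $sv=\theta/(1-\theta^2)$, Mehler's formula gives
\begin{equation}\label{mehler}
\det\M_\theta=(1-\theta^2)^{-md/2}\exp\Big(\frac{\theta}{v(1+\theta)}\sum_j\|\x_j\|^2\Big)\det\K_s .
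\end{equation}
By the Cauchy--Binet formula, $\det\M_\theta$ is a power series in $\theta$ with nonnegative coefficients. Each exponent that occurs is the sum of the degrees of $m$ distinct multi-indices. Let $\bar n$ be their average degree. A nonnegative integer variable with mean $y$ has entropy at most $1+\log(1+y)$. Applying this to each coordinate of a uniform choice among the multi-indices gives $\log m\le d+d\log(1+\bar n/d)$. Hence $\bar n\ge d(r/e-1)\ge dr/3$.

Let $\theta<\theta'$ correspond to $s=t/4$ and $s=t/2$. We have shown that $\det\M_{\theta'}\ge(\theta'/\theta)^{mdr/3}\det\M_\theta$. Also,
\[
\frac{1-\theta'^2}{1-\theta^2}\ge\frac12,\qquad\frac{\theta'}{1+\theta'}-\frac\theta{1+\theta}\le\frac14\log\frac{\theta'}\theta .
\]
By \eqref{mehler}, the left side of the claim is at least $(dr/3-dr/12)\log(\theta'/\theta)-d$. Finally,
\[
\log\frac{\theta'}\theta=\operatorname{arsinh}\frac r{3t}-\operatorname{arsinh}\frac r{6t}\ge\frac r{6(r+t)} .\qedhere
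\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{err}]
Condition on points and features that satisfy the likely events \eqref{band} and $\sum_j\|\x_j\|^2\le2md$. Write $f^\sharp=\sum_jy_j\chi_j$, where $\chi_j$ is the min-norm interpolator of the $j$-th unit label vector. Since $t\ge4$, there is $b\in(0,4/t]$ with $b(2-b)=4/t$. Put $u_l=\varphi_b(\cdot-\x_l)/\varphi_1$. Let $\boldsymbol\Gamma$ and $\mathbf G$ be the Gram matrices of $(\chi_j)$ and $(u_l)$ in $L^2(\mu)$. With $\boldsymbol\Psi=\operatorname{diag}(e^{-b\|\om_k\|^2/2})$, we have
\[
\Big(\int\chi_ju_l\,d\mu\Big)_{l,j}=\A\boldsymbol\Psi\A^*(\A\A^*)^{-1}.
\]
Since $\boldsymbol\Psi\succeq e^{-2L^2/t}\I_N$, this matrix has determinant at least $e^{-2mL^2/t}$. The Cauchy--Schwarz inequality for Gram determinants and \eqref{gram} give, respectively,
\[
\det\boldsymbol\Gamma\,\det\mathbf G\ge e^{-4mL^2/t},\qquad\det\mathbf G\le t^{md/2}e^{2md}\det\K_{t/4}.
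\]
The labels of $f_0$ have a covariance matrix $\boldsymbol\Sigma$ with $\det\boldsymbol\Sigma\ge e^{-2md}\det\K_{t/2}$. By Lemma \ref{det}, \eqref{regime} and \eqref{band},
\[
\det(\boldsymbol\Sigma\boldsymbol\Gamma)^{1/m}\ge\exp\Big(\frac\Lambda{48}-5d-\log m-\frac{4L^2}t\Big)\ge e^{\Lambda/50}.
\]
Now $\|f^\sharp\|_{L^2(\mu)}^2$ is a positive semidefinite quadratic form in $m$ standard real Gaussians. Its trace is $\operatorname{Tr}(\boldsymbol\Sigma\boldsymbol\Gamma)\ge m\det(\boldsymbol\Sigma\boldsymbol\Gamma)^{1/m}$, so its largest eigenvalue is at least $e^{\Lambda/50}$. It is therefore likely that $\|f^\sharp\|_{L^2(\mu)}\ge10^{-3}e^{\Lambda/100}$. Normalize $f_0$ and use $\|f\|_{L^2(\mu)}\le\|f\|_\rho=1$.
\end{proof}

For Theorem \ref{sens}, we need the samples to control polynomials of degree proportional to $dr$. Let $X=\{\x_1,\dots,\x_{m-1}\}$, and let $B$ be the centered ball of radius $R=40\sqrt d$.

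\begin{lemma}\label{norming}
There is an absolute constant $\kappa>0$ such that, if $\kappa r\ge2$ and $n=\lfloor\kappa dr\rfloor$, it is likely that every real polynomial $p$ of degree at most $n$ satisfies $\sup_B|p|\le6^n\max_{X\cap B}|p|$.
\end{lemma}
\begin{proof}
The Brudnyi--Ganzburg inequality \cite{BG} states that $\sup_B|p|\le T_n(\frac{1+\theta}{1-\theta})\sup_E|p|$ whenever $E\subset B$ has relative volume at least $1-\theta^d$. Here $T_n$ is the Chebyshev polynomial. Since $T_n(3)<6^n$, the part of $B$ where $|p|\ge6^{-n}\sup_B|p|$ has relative volume at least $2^{-d}$. After changing the sign of $p$ if necessary, the part where $p\ge6^{-n}\sup_B|p|$ has $\mu$-measure at least $C^{-d}$.

These sets form a class of VC dimension $V\le\binom{n+d}d\le(2e\kappa)^dm$. By the $\varepsilon$-net theorem \cite{BEHW}, $CV\varepsilon^{-1}\log(2/\varepsilon)$ samples are likely to meet every set in the class of measure at least $\varepsilon$. For $\varepsilon=C^{-d}$ and small $\kappa$, this number is at most $m-1$.
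\end{proof}

\begin{proof}[Proof of Theorem \ref{sens}]
Work on the likely events \eqref{band}, Lemma \ref{norming}, $\x_m,\x_m'\in B$, and $\|\x_m\|,\|\x_m-\x_m'\|\ge\sqrt d/C$. Let $X'$ be the set of points of $D'$, and put $\widehat P^2=\min\{\vb^*\widehat\K\vb:v_m=1\}$. The two interpolators agree on $X$, so
\[
\A\big(\cb^\sharp(D)-\cb^\sharp(D')\big)=\big(f_0(\x_m)-f^\sharp_{D'}(\x_m)\big)\mathbf e_m .
\]
Pairing with the minimizing $\vb$ gives $\Delta\ge|f_0(\x_m)-f^\sharp_{D'}(\x_m)|/\widehat P$. Given the points, the features and the labels of $D'$, the value $f_0(\x_m)$ is Gaussian with standard deviation $e^{-a\|\x_m\|^2/2}P_{t/2}(\x_m;X')$. Outside one more event of probability $10^{-3}$, we therefore have
\[
\Delta\ge e^{-Cd}\,P_{t/2}(\x_m;X')/\widehat P .
\]
By \eqref{regime}, $d\le\log m\le2c_0dr$. So it suffices to prove
\begin{equation}\label{goal}
P_{t/2}(\x_m;X')\ge e^{n/40}\,\widehat P .
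\end{equation}
We distinguish two cases, using a small absolute constant $\kappa_1$ chosen in the first.

\medskip\noindent{\bf Case 1: $t\le\kappa_1r$.} Put $s=t/3$ and $\beta=sR^2/n\le C\kappa_1$. We first show that a function vanishing on $X$ has much of its norm in high degrees. Let $F$ have real coefficients, vanish on $X$, and satisfy $\|F\|_{(s)}=1$. Denote its homogeneous parts by $F_l$. On $B$,
\[
\Big|\sum_{l>n}F_l\Big|^2\le\sum_{l>n}\frac{(sR^2)^l}{l!}\le(e\beta)^n .
\]
Lemma \ref{norming} then gives $\sup_B|\sum_{l\le n}F_l|\le6^n(e\beta)^{n/2}$. A univariate polynomial of degree at most $n$ that is bounded by one on $[-1,1]$ has coefficients at most $3^n$. Applying this on each line through the origin, we get
\[
|F_l(\x)|\le18^n(e\beta)^{n/2}(\|\x\|/R)^l\qquad(\x\in\R^d,\ l\le n).
\]
Projection onto the Hermite polynomials of degree $l$ shows that $\|F_l\|_{(s)}^2\le s^{-l}\|F_l\|_{L^2(\mu)}^2$. Also $\E_\mu\|\x\|^{2l}\le(d+2l)^l$ and $d\le n$. Thus, for $l\le n/2$,
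\[
\|F_l\|_{(s)}^2\le(324e\beta)^n(2/\beta)^l\le(C\sqrt\beta)^n .
\]
For small $\kappa_1$ these terms sum to at most $1/2$. Consequently, every real $F$ that vanishes on $X$ satisfies
\begin{equation}\label{high}
\|F\|_{(t/4)}^2\ge\tfrac12(4/3)^{n/2}\|F\|_{(t/3)}^2 .
\end{equation}

Choose such an $F$ with $\|F\|_{(t/4)}=1$ and $F(\x_m)\ge P_{t/4}(\x_m;X)$. For deletion, put $G=F$. For replacement, put
\[
G(\ze)=F(\ze)\,(\x_m-\x_m')^\top(\ze-\x_m')/\|\x_m-\x_m'\|^2 .
\]
Then $G$ vanishes on $X'$ and $G(\x_m)=F(\x_m)$. For every real unit vector $\mathbf e$,
\[
\|(\mathbf e^\top\ze)F\|_{(t/2)}^2\le\sum_l\frac{2(l+1)}t\Big(\frac23\Big)^l\|F_l\|_{(t/3)}^2\le\frac3t\|F\|_{(t/3)}^2 .
\]
So $\|G\|_{(t/2)}\le C\sqrt m\,\|F\|_{(t/3)}$ for both neighbors, using $t\ge1/m$ for replacement. By \eqref{high} and $t\|\x_m\|^2\le3\beta n$,
\[
P_{t/2}(\x_m;X')\ge\frac{e^{-\beta n}(4/3)^{n/4}}{C\sqrt m}\,P_{t/4}(\x_m;X)\ge e^{n/20}P_{t/4}(\x_m;X).
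\]

Now let $\vb$ attain \eqref{power} for $s=t/4$ and $j=m$. It does not depend on the features. On $\{\|\om\|\le L\}$ we have $\varphi_t\le e^{2L^2/t}\varphi_{t/4}$. Apply Markov's inequality to $N^{-1}\sum_k|g_\vb(\om_k)|^2\mathbf 1_{\|\om_k\|\le L}$ and use \eqref{forms}. Outside an event of probability $10^{-3}$, this gives $\widehat P\le32e^{L^2/t}P_{t/4}(\x_m;X)$. Since $L^2/t\le Cc_0n$, \eqref{goal} follows.

\medskip\noindent{\bf Case 2: $t>\kappa_1r$.} Here $t\|\x_m\|^2\ge dr/C$, so Lemma \ref{powerlower}(a) gives $P_{t/2}(\x_m;X')\ge e^{-Cn}$ outside an event of probability $m^{-20}$. By Lemma \ref{norming} and the Hahn--Banach theorem, there are weights $u_l$, supported on $X\cap B$, such that $\sum_l|u_l|\le6^n$ and $p(\x_m)=\sum_lu_lp(\x_l)$ whenever $\deg p\le n$. Let $\vb=\mathbf e_m-\ub$. For $\|\om\|\le L$, Taylor expansion of the exponentials gives
\[
|g_\vb(\om)|\le(1+6^n)\frac{(LR)^n}{n!}\le\Big(\frac{7eLR}n\Big)^n .
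\]
By \eqref{regime} and \eqref{band}, $L^2\le Cc_0dr^2$, and hence $\widehat P\le(C\sqrt{c_0})^n$. This proves \eqref{goal} when $c_0$ is small.
\end{proof}

\end{document}
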